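# The Easiest Error Distribution for a Regression Model with respect to $\alpha$-Divergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $\alpha$-divergence risk of the maximum likelihood estimator in a regression model has the same $n^{-1}$ term for all regular error distributions. We ask which error distribution makes the $n^{-2}$ term smallest. When the scale is known, the minimizer is unique up to location and scale, does not depend on the explanatory variables, and has density proportional to $(\cosh y)^{-6/(\sqrt{5+3\alpha^2}-2)}$. When the scale is unknown, we find the exact infimum for $\alpha>\alpha_0=-1.74\ldots$ and sufficiently many explanatory variables; 80 suffice for the Kullback–Leibler and Hellinger divergences. This infimum is not attained, but is approached by an equal mixture of two distant copies of the same density. The threshold $\alpha_0$ is sharp. As an application, under Kullback–Leibler loss every regression model with at least three explanatory variables is harder to estimate, to second order, than a fair coin.

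MSC(2010) *Subject Classification*: Primary 62F12; Secondary 62J05, 62B11

## 1. Introduction

The model of this paper is

$$y=\beta^\top z+\sigma\epsilon,\qquad z^\top=(1,x^\top),\qquad x\in R^p .$$

The error $\epsilon$ is independent of $x$ and has a known density $f$. The distribution of $x$, which we call the design, is arbitrary subject to $E[x]=0$, $E[xx^\top]=I$ and $E|x|^4<\infty$.

The $\alpha$-divergence between two densities is

$$D_\alpha[f_1:f_2]=\frac4{1-\alpha^2}\Bigl\{1-\int f_1^{(1-\alpha)/2}f_2^{(1+\alpha)/2}\Bigr\},$$

with the Kullback–Leibler divergences as its limits at $\alpha=\pm1$. The values $\alpha=0$ and $\alpha=3$ give the Hellinger and $\chi^2$ divergences. Let $ED$ be the expected divergence when $f_1$ is the distribution of $(y,x)$ fitted by the maximum likelihood estimator (m.l.e.) from $n$ observations, and $f_2$ is the true one. Under the regularity conditions of Sheena [9],

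$$ED=\frac{p+2}{2n}+\frac{c(f)}{n^2}+o(n^{-2}),$$

where $c(f)$ depends also on $\alpha$ and the design, but not on $(\beta,\sigma)$. When $\sigma$ is known, the first term is $(p+1)/2n$, and we write $c_0(f)$ for the second coefficient.

Sheena [10] used these two terms as a measure of the difficulty of estimation, and ranked a normal, a $t$ and a skew-normal error distribution by it. We ask for the best of all error distributions: **how small can $c(f)$ be, and which $f$ makes it so?** The answer is expressed through

$$r=\sqrt{5+3\alpha^2},\qquad A=\frac{(r+4)^2}{96},\qquad f_*(y)\propto(\cosh y)^{-6/(r-2)} .$$

For known $\sigma$ we prove that

$$\min_f c_0(f)=A\,E(|x|^2+1)^2-\frac{p+1}2,$$

and that $f_*$ is the only minimizer up to location and scale. For unknown $\sigma$, $\alpha>-1.74\ldots$ and $p\ge p_0(\alpha)$, we prove that

$$\inf_f c(f)=A\,E(|x|^2+2)^2-\frac{p+2}2 .$$

The second value is the first one for a design with one more variable, taking the values $\pm1$. This reflects how it is approached. If $f$ consists of two distant copies of $f_*$, each observation reveals which copy it came from, and $\sigma$ acts as the regression coefficient of that label.

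Expansions of this risk for curved exponential families are due to Komaki [5] and to Corcuera and Giummolè [2], who used them to improve the estimator within a fixed model. Here the estimator is fixed and the model varies. The closest extremal result that we know concerns Efron's curvature [3], which is one ingredient of $c_0$. It vanishes only for exponential families, and among location families these are the normal and log-gamma families (Ferguson [4]). Venetiaan [11] used a related equality case of the Cauchy–Schwarz inequality to single out the Gumbel distribution in fourth order efficiency. We know of no earlier minimization of the risk coefficient itself.

All our results concern the coefficients $c$ and $c_0$ given by the formula of [9], which is recalled in Appendix A. We do not examine the remainder for individual $f$; for $|\alpha|>1$ the exact risk can be infinite.

Section 2 puts the coefficients into closed form. Sections 3 and 4 treat known and unknown scale, and Section 5 applies the results to the sample size problem.

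## 2. Second-order risk of m.l.e. w.r.t. $\alpha$-divergence

Put $\psi=-f'/f$. Let $\mathcal F$ be the class of positive $C^2$ densities with

$$E[(1+\epsilon^4)(\psi^4+\psi'^2)]<\infty ,$$

where functions of one variable are evaluated at $\epsilon$. It contains the normal, $t$ and skew-normal densities. All infima are taken over $\mathcal F$. An affine change of $\epsilon$ does not affect the risk, so we normalize $f$ by

$$E\psi^2=1,\qquad E[\epsilon\psi^2]=0 .$$

**The design.** Put $d=p+1$ and $D=p+2$. The design enters through

$$M_1=E|x|^4,\qquad M_{2a}=\sum_{i,j,k}(E\,x_ix_jx_k)^2,\qquad M_{2b}=\bigl|E[|x|^2x]\bigr|^2,$$

the kurtosis and skewness measures of [6] and [8]. Let

$$V=M_1-p^2=\operatorname{Var}|x|^2,\qquad S=M_{2a}+3p+1=\sum_{i,j,k=0}^p(E\,z_iz_jz_k)^2 .$$

Bessel's inequality, applied to $|x|^2$ and to each $z_iz_j$, gives

$$0\le M_{2b}\le V,\qquad 0\le S\le V+d^2 .\tag{1}$$

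**Constants depending on $\alpha$.** Put

$$B=\frac{r-2}6,\qquad b=B+1,\qquad q=B+\frac12 .$$

Then $B>0$, $9B^2+6B=(1+3\alpha^2)/4$ and $A=3b^2/8$. Writing $^\pm$ for positive and negative parts, put

$$u_0=\frac32-\alpha,\qquad v=\frac{3+6\alpha}4,\qquad u=\frac{u_0^+}{q^2},\qquad \delta=9-u-\frac{v^-}{q^2},$$

$$Q(t,\omega)=(9-u)(qt-\omega)^2+vt^2+(6+3\alpha)t\omega+9\omega^2 .$$

The following elementary lemma is proved in Appendix B.

**Lemma 1.** *We have $\delta>0$ for every $\alpha$. There is a number $\alpha_0\in(-1.75,-1.74)$ such that $Q$ is positive definite for $\alpha>\alpha_0$ and indefinite for $\alpha<\alpha_0$.*

**The error distribution.** Define

$$\chi=\epsilon\psi-1,\qquad w=(E\chi^2)^{-1/2}>0,\qquad s_\sigma=w\chi,\qquad \eta=w\epsilon .$$

The functions $1,\psi,s_\sigma$ are orthonormal. Their third moments are

$$k_j=E[\psi^{3-j}s_\sigma^j]\quad(0\le j\le3),\qquad t_0=dk_0+k_2,\qquad t=dk_1+k_3 .$$

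The central quantities are

$$\gamma=\psi'+B\psi^2,\qquad N=\gamma\,(d+\eta^2),\qquad \rho^2=\operatorname{Var}N,\qquad P=E[Ns_\sigma].$$

Finally, let

$$c_*=A(V+D^2)-D/2 .$$

**Proposition 1.** *Let $f\in\mathcal F$ and $b_2=b-(1-B)w^2$. The expectations of products are as follows.*

| | $\times\,1$ | $\times\,\psi$ | $\times\,s_\sigma$ |
|---|---|---|---|
| $\gamma$ | $b$ | $qk_0$ | $qk_1-w$ |
| $\gamma\eta$ | $0$ | $qk_1+Bw$ | $qk_2$ |
| $\gamma\eta^2$ | $b_2$ | $qk_2$ | $qk_3-(1-2B)w$ |

*For known $\sigma$,*

$$24c_0=9(V+d^2)E\gamma^2+k_0^2\{v(M_{2b}+d^2)-u_0S\}-12d .\tag{2}$$

*For unknown $\sigma$,*

$$\begin{aligned}24(c-c_*)={}&9V\operatorname{Var}\gamma+9(\rho^2-P^2)\\&-u_0\,(Sk_0^2+3dk_1^2+3k_2^2+k_3^2)+v\,(M_{2b}k_0^2+t_0^2+t^2)\\&+9(qt-dw)^2+(6+3\alpha)\,dwt+9d^2w^2-(2+24B)\,dw^2 .\end{aligned}\tag{3}$$

The proof is in Appendix A. From the table and Bessel's inequality,

$$P=qt-dw-(1-2B)w,\qquad q^2k_0^2\le\operatorname{Var}\gamma,\qquad q^2t_0^2\le\rho^2-P^2 .\tag{4}$$

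**Comparison with [10].** For normal errors and $\alpha=-1$, formula (3) gives

$$c=\frac V2+\frac{3d^2}4+\frac16 .\tag{5}$$

This can be checked directly. At $\sigma=1$ the loss is $\frac12(\hat\sigma^2-1-\log\hat\sigma^2)+\frac12|\hat\beta-\beta|^2$. Here $n\hat\sigma^2\sim\chi^2_{n-d}$, and the first two terms of $E|\hat\beta-\beta|^2$ are $d/n+(V+d^2-d)/n^2$.

The value printed in [10] is (5) plus $1-M_1$. The difference comes from the program in Appendix B of that paper. There the first term of $L12$ has $\eta_{(00)(00)}$ in place of $\eta_{(00)00}$, and $p$ stands for $p+2$ in the constant terms. The general theorem of [9] is not affected. By (3), the coefficient of $M_1$ in $c$ is $\frac38E\gamma^2$, which is positive for every $f$ and $\alpha$.

## 3. Known Scale

**Theorem 1.** *For every $\alpha$, every $p\ge0$, every design and every $f\in\mathcal F$,*

$$c_0(f)\ \ge\ A(V+d^2)-\frac d2+\frac\delta{24}(V+d^2)\operatorname{Var}\gamma .$$

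*The minimum of $c_0$ is $A(V+d^2)-d/2$. It is attained exactly when $f$ is $f_*$ up to location and scale.*

*Proof.* In (2) write $E\gamma^2=b^2+\operatorname{Var}\gamma$. By (1) and (4), the term containing $k_0^2$ is at least

$$-(u_0^++v^-)\,q^{-2}(V+d^2)\operatorname{Var}\gamma .$$

This proves the inequality. Since $\delta>0$, the stated minimum can be reached only if

$$\psi'=b-B\psi^2 .$$

The solutions defined on the whole line are two constants, which do not give densities, and

$$\psi(y)=\sqrt{b/B}\,\tanh\bigl(\sqrt{bB}\,(y-y_0)\bigr).$$

The latter gives $f\propto\cosh(\sqrt{bB}(y-y_0))^{-1/B}$.

Conversely, take this density with $y_0=0$. Since $E\psi'=E\psi^2$, the equation gives $E\psi^2=1$. Also $\gamma=b$ and $k_0=0$, so (2) gives the stated value. *Q.E.D.*

For the usual divergences the constants are as follows.

| $\alpha$ | exponent $6/(r-2)$ | $A$ |
|---|---|---|
| $0$ | $6(2+\sqrt5)=25.42$ | $(21+8\sqrt5)/96=0.4051$ |
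| $\pm1$ | $3(1+\sqrt2)=7.243$ | $(3+2\sqrt2)/12=0.4857$ |
| $3$ | $3(1+2\sqrt2)/7=1.641$ | $(3+2\sqrt2)/6=0.9714$ |

In particular the normal distribution is never the easiest. The logistic distribution is the easiest when $\alpha^2=20/3$.

## 4. Unknown Scale

**Theorem 2.**

(i) *For every $\alpha$, $p$ and design, the density $f_R(y)=\frac12f_*(y-R)+\frac12f_*(y+R)$ satisfies $c(f_R)=c_*+O(R^{-2})$ as $R\to\infty$.*

(ii) *Let $\alpha>\alpha_0$. There is $p_0(\alpha)$ such that, for $p\ge p_0(\alpha)$ and every design,*

$$c(f)>c_*\ \text{ for all } f\in\mathcal F,\qquad \inf_f c(f)=c_* .$$

*One can take $p_0=80$ for $\alpha=-1,0,1$, and $p_0=0$ for $\alpha=3$.*

(iii) *In the setting of* (ii), *suppose $V>0$. Along any sequence of normalized densities with $c\to c_*$, we have $w\to0$ and $E(\psi'+B\psi^2-b)^2\to0$. Moreover, $w\epsilon$ converges in law to a variable taking the values $\pm1$ with equal probability.*

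(iv) *For $\alpha=-1,0,1$, every $p\ge0$, every design and every $f\in\mathcal F$,*

$$c(f)\ge c_*-\ell_\alpha(p+1),\qquad \ell_{-1}=0.663,\quad \ell_0=0.465,\quad \ell_1=0.133 .$$

(v) *Let $\alpha<\alpha_0$. There is $C(\alpha)>0$ such that $\inf_f c(f)\le c_*-C(\alpha)p^2$ for all large $p$ and every design with $M_1\le p^3$.*

Some restriction on $p$ is necessary in (ii). For $p=0$ and $\alpha=-1$, normal errors give $c=11/12$, which is less than $c_*=2\sqrt2/3$.

### 4.1 Error distributions with two components

We first prove (i) and (v). For real $\kappa$, let

$$g_\kappa(y)\propto e^{-m_1y}\cosh(Bm_2y)^{-1/B},\qquad m_1=\frac{q\kappa}{2B},\qquad m_2=\sqrt{m_1^2+b/B}.$$

These are the $z$ distributions of [1]. They have exponentially decaying tails and bounded $\psi$ and $\psi'$, and $g_0$ is the normalized form of $f_*$.

The score $\psi=m_1+m_2\tanh(Bm_2y)$ satisfies $\gamma=b+q\kappa\psi$. Take expectations of this equation and of its product with $\psi$, and use $E\psi'=E\psi^2$ and $2E[\psi\psi']=E\psi^3$. We obtain, under $g_\kappa$,

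$$E\psi^2=1,\qquad E\psi^3=\kappa,\qquad E\gamma^2=b^2+q^2\kappa^2 .$$

**Lemma 2.** *Let $f=(1-\pi)g_0(\cdot-R_0)+\pi g_\kappa(\cdot-R_1)$, with $|R_0|,|R_1|\le R\le R_1-R_0$. For fixed $\kappa,i,j,l$, the moment $E[\epsilon^i\psi^j\psi'^l]$ differs from the mixture of the corresponding moments of the two components by an amount exponentially small in $R$, uniformly in $\pi$.*

*Proof.* Let $\varpi(y)$ be the conditional probability of the second component, and let $\psi_0,\psi_1$ be the two scores. Then

$$\psi=(1-\varpi)\psi_0+\varpi\psi_1,\qquad \psi'=(1-\varpi)\psi_0'+\varpi\psi_1'-\varpi(1-\varpi)(\psi_0-\psi_1)^2 .$$

All these functions are bounded, so the difference is at most a constant times $\int|y|^i\varpi(1-\varpi)f$. Since

$$\varpi(1-\varpi)f\le\sqrt{g_0(y-R_0)\,g_\kappa(y-R_1)},$$

this integral is exponentially small. *Q.E.D.*

*Proof of* (i). We may replace $f_*$ by $g_0$. The mixture is symmetric, so $k_0=k_2=0$. By Lemma 2, $E\psi^2-1$ and $\operatorname{Var}\gamma$ are exponentially small, and

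$$E\chi^2=R^2+O(1),\qquad E[\psi^2\chi]=O(1),\qquad E\chi^3=O(R^2).$$

Hence $w$, $k_1$ and $k_3$ are $O(1/R)$. Also $\operatorname{Var}(\eta^2)=O(R^{-2})$, and so $\rho^2=O(R^{-2})$. Every term of (3) is therefore $O(R^{-2})$. *Q.E.D.*

*Proof of* (v). We use a rare and strongly skewed second component. Fix $h,\lambda>0$ and $\kappa\ne0$, and put

$$f=(1-\pi)g_0+\pi g_\kappa(\cdot-R),\qquad R=\lambda d,\qquad \pi=h/R^2 .$$

Let $d\to\infty$. Normalization requires a shift of order $1/d$ and an exponentially small change of scale. Neither affects the limits below.

Let $J$ be the value of $E\chi^2$ under $g_0$. Since $\gamma$ is constant under $g_0$, Proposition 1 gives $E[\psi^2\chi]=1/q$ under $g_0$. On the second component, $\chi$ has leading term $R\psi$ and $N$ has leading term $w^2R^2\gamma$. Put

$$\bar w=(J+h)^{-1/2},\qquad k=\bar w^3h\kappa\lambda .$$

Lemma 2 now gives

$$w\to\bar w,\qquad k_0=O(d^{-2}),\qquad k_1\to\frac{\bar w}q,\qquad k_2=O(1),\qquad \frac{k_3}d\to k,$$

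$$\operatorname{Var}\gamma=O(d^{-2}),\qquad \frac Pd\to qk,\qquad \frac{\rho^2}{d^2}\to\bar w^4h\lambda^2(b^2+q^2\kappa^2).$$

Since $\alpha<3/2$, we have $u_0=uq^2$. By (1) and (3), uniformly over designs with $M_1\le p^3$,

$$\frac{24(c-c_*)}{d^2}\ \to\ Q\Bigl(\frac{\bar w}q+k,\ \bar w\Bigr)+9k^2\Bigl\{\Bigl(q^2+\frac{b^2}{\kappa^2}\Bigr)\frac{J+h}h-q^2\Bigr\}.$$

By Lemma 1 there is $k_*\ne0$ with $Q(1/q+k_*,1)<0$. Choose $h$ and $|\kappa|$ so large that $9k_*^2$ times the expression in braces is less than $-Q(1/q+k_*,1)$. Then choose $\lambda$ and the sign of $\kappa$ so that $k=k_*\bar w$. The limit is negative. *Q.E.D.*

### 4.2 The lower bound

The main difficulty in (3) is the term with coefficient $-u_0$. It involves all four third moments, whereas $\rho^2$ controls directly only the combinations $t_0$ and $t$. We therefore regard $N$ as the trace of the rank one matrix

$$W=\gamma\begin{pmatrix}d&\sqrt d\,\eta\\ \sqrt d\,\eta&\eta^2\end{pmatrix}.$$

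Its Frobenius norm is $|W|=|N|$. Put

$$\Gamma^2=|E[W\psi]|^2+|E[Ws_\sigma]|^2,\qquad \bar N=EN=db+b_2,$$

and abbreviate

$$\omega=dw,\qquad P_0=qt-\omega,\qquad \mu=2+24B+u(1-4B-2B^2).$$

**Lemma 3.** *For every $\alpha$, design and $f\in\mathcal F$,*

$$24(c-c_*)\ge\delta V\operatorname{Var}\gamma+\Delta-u(\Gamma^2-\rho^2),\tag{6}$$

*where $\Delta=\delta(\rho^2-P^2)+Q(t,\omega)-\mu\omega^2/d$.*

*Proof.* By the table in Proposition 1,

$$\begin{aligned}\Gamma^2={}&d^2q^2k_0^2+d^2(qk_1-w)^2+2d(qk_1+Bw)^2\\&+(2d+1)q^2k_2^2+\{qk_3-(1-2B)w\}^2 .\end{aligned}$$

Decrease $d^2$ to $d$ in the second term, and $2d+1$ to $3$ in the fourth. With $\Lambda=d^2k_0^2+3dk_1^2+3k_2^2+k_3^2$, this gives

$$\begin{aligned}\Gamma^2&\ge q^2\Lambda-2q(1-2B)wt+\{d(1+2B^2)+(1-2B)^2\}w^2\\&=q^2\Lambda+P^2-P_0^2-(1-4B-2B^2)\,dw^2 .\end{aligned}$$

Thus

$$q^2\Lambda\le(\Gamma^2-\rho^2)+(\rho^2-P^2)+P_0^2+(1-4B-2B^2)\,dw^2 .$$

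By (1), the second line of (3) is at least

$$-uq^2(Vk_0^2+\Lambda)-v^-(Vk_0^2+t_0^2)+vt^2 .$$

Insert the bound on $\Lambda$, and the bounds (4) on $k_0^2$ and $t_0^2$. *Q.E.D.*

We need two estimates of $\Gamma$. The first will be used away from the infimum and the second near it.

**Lemma 4.**

$$\Gamma^2-\rho^2\le2db\,b_2,\tag{7}$$

$$\Gamma\le\rho+w\Bigl(\frac{2\bar N^2}d+2\bar Nb_2+\frac{\rho^2}2\Bigr)^{1/2}.\tag{8}$$

*Proof.* Apply Bessel's inequality to the entries of $W$, with the system $1,\psi,s_\sigma$. It gives

$$|EW|^2+\Gamma^2\le EN^2=\rho^2+(db+b_2)^2 .$$

Since $EW=\operatorname{diag}(db,b_2)$, this is (7).

For (8), write $\eta=\sqrt d\tan\phi$. Then $W=N\Pi$, where $\Pi$ is the orthogonal projection on $(\cos\phi,\sin\phi)^\top$. Split

$$W=(N-\bar N)\Pi+\bar N\Pi .$$

By Bessel's inequality, the first part contributes at most $\rho$ to the norm $\Gamma$.

For the second part, integration by parts gives $E[\Pi\psi]=E\Pi'$ and $E[\Pi s_\sigma]=E[\eta\Pi']$. We have

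$$|d\Pi/d\phi|=\sqrt2,\qquad \phi'=\frac{w\cos^2\phi}{\sqrt d},\qquad \eta\phi'=w\sin\phi\cos\phi .$$

With $g=\sin^2\phi$, it follows that

$$|E[\Pi\psi]|^2+|E[\Pi s_\sigma]|^2\le2w^2\{1/d+E[g(1-g)]\}.$$

Finally $E[Ng]=E[\gamma\eta^2]=b_2$, and hence

$$\bar N^2E[g(1-g)]=\bar Nb_2-E\bigl[(N-\bar N)\bar Ng+(\bar Ng)^2\bigr]\le\bar Nb_2+\rho^2/4 .$$

The triangle inequality gives (8). *Q.E.D.*

### 4.3 Completion of the proof

*Proof of* (ii) *for general $\alpha>\alpha_0$.* We show that for some $C_1=C_1(\alpha)>0$ and all large $d$,

$$24(c-c_*)\ge\delta V\operatorname{Var}\gamma+C_1(\rho^2+\omega^2).\tag{9}$$

Since $\omega>0$, this and (i) prove the claim.

The form $Q$ is positive definite, and $P=P_0-(1-2B)\omega/d$. Hence $C_1$ can be chosen so that

$$\Delta\ge2C_1(\rho^2+\omega^2)$$

for all large $d$. By (6), it remains to show that $u(\Gamma^2-\rho^2)\le C_1(\rho^2+\omega^2)$. This is trivial if $u=0$. Otherwise $\alpha_0<\alpha<3/2$, so that $B<1$ and $b_2\le b$.

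If $C_1(\rho^2+\omega^2)\ge2ub^2d$, the required inequality follows from (7).

In the opposite case, $\rho^2=O(d)$, $w^2=O(1/d)$ and $\bar N=O(d)$, with constants depending only on $\alpha$. Then (8) gives $\Gamma\le\rho+O(d^{-1/2})\,\omega$. Therefore

$$\Gamma^2-\rho^2\le O(d^{-1/2})(\rho^2+\omega^2),$$

which suffices for large $d$. *Q.E.D.*

*Proof of* (iv) *and of the explicit values in* (ii). The constants, rounded, are as follows.

| $\alpha$ | $u$ | $\delta$ | $\mu$ | $Q$ | $\min Q/\omega^2$ |
|---|---|---|---|---|---|
| $-1$ | 6.1405 | 1.0174 | 7.829 | $1.0174P_0^2+1.0174P_0\omega+11.8595\omega^2$ | 11.6 |
| $0$ | 5.1565 | 3.8435 | 7.273 | $6.4217P_0^2+16.2812P_0\omega+22.7029\omega^2$ | 12.4 |
| $1$ | 1.2281 | 7.7719 | 5.817 | $13.2983P_0^2+25.1579P_0\omega+28.6314\omega^2$ | 16.7 |
| $3$ | 0 | 9 | 16.627 | $13.2650P_0^2+22.0500P_0\omega+26.7849\omega^2$ | 17.6 |

In each row $Q-\mu\omega^2$ is positive definite. So $\Delta$ is at least a positive multiple of $\rho^2+\omega^2$ for every $d\ge1$. For $\alpha=3$ we have $u=0$, and (9) follows for all $p$. For the other three values, (6) and (7) give $c\ge c_*-ub^2d/12$, which is (iv).

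Now let $\alpha\in\{-1,0,1\}$ and $d\ge81$. The table shows that

$$\delta\ge u/7,\qquad \mu\le5u,\qquad Q\ge u(P_0^2/7+1.6\,\omega^2).$$

Since $P_0^2\ge P^2-2\rho\omega/d$, we obtain

$$\Delta/u\ge\Delta_1:=0.14\rho^2+1.53\,\omega^2 .$$

Also $2b^2<2.6$. If $\Delta_1\ge2.65d$, then (7) gives $\Gamma^2-\rho^2\le0.99\Delta_1$, and (9) follows.

Otherwise $\rho^2\le19d$ and $w^2\le1.74/d$. Then $0<b_2\le b$ and $0<\bar N\le bD$. The expression in parentheses in (8) is at most

$$2.6(D^2/d+D)+9.5d\le14.8d .$$

Hence $\Gamma\le\rho+0.428\,\omega$, and

$$\Delta_1-(\Gamma^2-\rho^2)\ge0.14\rho^2-0.856\rho\omega+1.346\,\omega^2 .$$

The last form is positive definite, so (9) holds again. *Q.E.D.*

*Proof of* (iii). By (9), the quantities $w$, $\rho$ and $\operatorname{Var}\gamma$ tend to zero. Thus $\gamma\to b$ and $N\to b(d+1)$ in mean square. It follows that $\eta^2=N/\gamma-d\to1$ in probability.

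Since $|\gamma\eta|\le|N|/(2\sqrt d)$, we also have $\gamma\eta-b\operatorname{sgn}\eta\to0$ in mean. The identity $E[\gamma\eta]=0$ then gives $\Pr(\eta>0)\to1/2$. *Q.E.D.*

## 5. Application to the Sample Size Problem

Let $\alpha=-1$. For $k$ tosses of a coin with success probability $m$, the first two terms of the risk are, by [9],

$$\frac1{2k}+\frac1{12k^2}\Bigl\{\frac1{m(1-m)}-1\Bigr\}.$$

Two indicators are defined in [10] by comparison with this expression.

- The *indicator of the difficulty of estimation* (I.D.E.) is the value $m$ for which it equals the approximated risk of the regression model at $n=(p+2)k$. That is,
$$\frac1{m(1-m)}=1+\frac{12c}{D^2}.\tag{10}$$
There is no solution when $c<D^2/4$, and then the regression model is easier than any coin.
- The *required sample size* (R.S.S.) is the value $n$ at which the approximated risk of the regression model equals that of ten fair tosses.

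**Corollary 1.** *Let $p\ge3$. For every design and every $f\in\mathcal F$, we have $c>(p+2)^2/4$. Hence the I.D.E. exists, and the R.S.S. exceeds $10(p+2)$. For $p\ge80$, the I.D.E. satisfies*

$$\frac1{m(1-m)}>4+2\sqrt2-\frac6{p+2},$$

*and this bound is the best possible.*

*Proof.* By Theorem 2 (iv),

$$c-D^2/4\ge0.2357D^2-1.163D+0.663,$$

which is positive for $D\ge5$. So (10) has a solution. The approximated risk is decreasing in $n$, and at $n=10D$ it exceeds $1/20+1/400$, the value for ten fair tosses.

For $p\ge80$, insert $c>AD^2-D/2$ in (10). Sharpness follows from Theorem 2 (i) with a design having $V=0$, such as independent signs. *Q.E.D.*

Taking the root $m>1/2$, the smallest possible I.D.E. tends, as $p\to\infty$, to

$$\tfrac12\Bigl(1+\sqrt{\sqrt2-1}\Bigr)=0.8218\ldots$$

As an example, let $p=10$ and $x\sim N_{10}(0,I)$. Theorem 2 places $\inf_f c(f)$ between $66.3$ and $73.7$. Normal errors give $c=100.9$ and an I.D.E. of $0.88$, while the fair coin corresponds to $c=36$. The reports in [10] of regression models easier than a coin at $p=10$ are incompatible with Corollary 1; see the comparison at the end of Section 2.

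## 6. Summary and Discussion

- With known scale, the easiest error distribution is $f_*$, for every $\alpha$ and every design.
- With unknown scale, $\alpha>\alpha_0$ and $p\ge p_0(\alpha)$, there is no easiest error distribution. The infimum $c_*$ is approached by splitting $f_*$ into two distant halves. If $|x|$ is not constant, every minimizing sequence must split into two clusters of equal mass.
- The choice of $f$ matters at the leading order in $p$. For $\alpha=-1$ and $V=o(p^2)$, normal errors give $c\sim0.75p^2$, while the infimum is asymptotic to $0.4857p^2$.
- Below $\alpha_0$, a rare and strongly skewed component improves on $c_*$ by an amount of order $p^2$.
- We have not determined the exact infimum for $p<p_0(\alpha)$, or for $\alpha\le\alpha_0$. In the first case, Theorem 2 (i) and (iv) determine it to within $\ell_\alpha(p+1)$ for $\alpha=-1,0,1$. We also have not treated error distributions that vary with $n$.

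## A. Calculation of Proposition 1

**The general formula.** Consider a model of dimension $D$, in coordinates for which the Fisher information at the true point is the identity. Let $s$ be the score vector, and let $-H$ be the Hessian of the log-likelihood. Put

$$T_{ijk}=E[s_is_js_k],\quad G_{ijk}=E[H_{ij}s_k],\quad \tau_k=\sum_iT_{iik},\quad \zeta_k=\sum_iG_{iik}.$$

In the notation of [9] and [10],

$$L11=-E[s^\top Hs],\quad L12=-E[|s|^2\operatorname{tr}H],\quad L13=E|s|^4,$$

$$L14=E|H|^2,\quad L15=E(\operatorname{tr}H)^2,\quad L21=-\langle G,T\rangle,\quad L22=-\langle\zeta,\tau\rangle,$$

$$L23=|T|^2,\quad L24=|\tau|^2,\quad L25=|G|^2,\quad L26=|\zeta|^2 .$$

Theorem 1 of [9] states that $ED=D/2n+c/n^2+o(n^{-2})$ under its smoothness and moment conditions C.1 and C.2, with $c$ independent of the parametrization. Collecting the terms of its formulas (12) and (29)–(36), with $a=(1-\alpha)/2$, gives

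$$\begin{aligned}24c={}&18L14-9L15+12(a-1)(L11-L21)+(6a-18)(L12-L22)\\&+(3a^2+3a-9)L13+(10-8a)L23+(9-6a)L24\\&-18L25+9L26-12D .\end{aligned}\tag{11}$$

**Coordinates.** Take the true value to be $(\beta,\sigma)=(0,1)$. Use the coordinates $\theta=(\theta_0,\ldots,\theta_p,\theta_\sigma)$ given by

$$(\theta_0,\ldots,\theta_p)^\top=\beta/\sigma,\qquad 1-w\theta_\sigma=1/\sigma .$$

Let $\xi^\top=(z^\top,wy)$, and let $e$ be the last unit vector. Up to a term free of $\theta$, the log-likelihood is $\log f(y-\theta^\top\xi)+\log(1-w\theta_\sigma)$. Hence

$$s=\psi\xi-we,\qquad H=\psi'\xi\xi^\top+w^2ee^\top,\qquad E[ss^\top]=I .$$

We have $\tau_\sigma=t$. Separating the components according to the number of indices equal to $\sigma$ gives

$$L23=Sk_0^2+3dk_1^2+3k_2^2+k_3^2,\qquad L24=M_{2b}k_0^2+t_0^2+t^2 .$$

**Integration by parts.** We use the identities

$$E[g\,s_k]=E[\xi_k\,\partial_yg],\qquad \xi_k\,\partial_ys_i=H_{ik}+we_is_k .$$

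In each application of the first one, $F=g\xi_kf$ has an integrable $y$-derivative and $F/(1+|y|)$ is integrable. So $F$ vanishes at $\pm\infty$, and there are no boundary terms.

The choice $g=s_i$ gives $EH=I$. The choice $g=s_is_j$ gives

$$T_{ijk}=G_{ikj}+G_{jki}+w(e_i\delta_{jk}+e_j\delta_{ik}).$$

Since $G$ is symmetric in its first two indices, permuting $i,j,k$ yields

$$G_{ijk}=\tfrac12T_{ijk}-we_k\delta_{ij}.\tag{12}$$

Consequently

$$L21=-\tfrac12L23+wt,\qquad L22=-\tfrac12L24+Dwt,$$

$$L25=\tfrac14L23-wt+Dw^2,\qquad L26=\tfrac14L24-Dwt+D^2w^2 .$$

The choice $g=s_k|s|^2$, summed over $k$, gives $2L11+L12+L13=3wt$. This extends the classical identity $E\psi^4=3E[\psi^2\psi']$; see, for example, McKean [7].

Next, we have $|\xi|^2|s|^2-(\xi^\top s)^2=w^2|z|^2$ and $E[\psi'|z|^2]=d$. The form of $H$ therefore gives

$$L15-L14=2dw^2,\qquad L11-L12=2dw^2 .$$

It follows that

$$L11=-\tfrac13L13+wt+\tfrac23dw^2,\qquad L12=-\tfrac13L13+wt-\tfrac43dw^2 .$$

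Substitute these values in (11), noting that $3a^2-3a+1=9B^2+6B$. The result is

$$\begin{aligned}24c={}&9L15+(9B^2+6B)L13-u_0L23+vL24\\&+(9D-6ad)wt+(9d^2-20d-9)w^2-12D .\end{aligned}\tag{13}$$

**The table.** We have

$$\gamma\,\xi\xi^\top=H+Bss^\top+Bw(se^\top+es^\top)-(1-B)w^2ee^\top .$$

Taking expectations gives the first column. By (12),

$$E[\gamma\xi_i\xi_js_k]=qT_{ijk}-we_k\delta_{ij}+Bw(e_i\delta_{jk}+e_j\delta_{ik}).$$

With $i,j,k\in\{0,\sigma\}$, this gives the other two columns.

**Completing the square.** Let $X=\operatorname{tr}H+B|s|^2$. Then $EX^2=L15-2B\,L12+B^2L13$, so

$$9L15+(9B^2+6B)L13=9EX^2+18Bwt-24Bdw^2 .$$

On the other hand,

$$X=(|z|^2-d)\gamma+\{N-2Bws_\sigma+(1-B)w^2\}.$$

The two summands are orthogonal, and the second has mean $bD$. Since $P-2Bw=qt-Dw$, we obtain

$$EX^2=b^2(V+D^2)+V\operatorname{Var}\gamma+(\rho^2-P^2)+(qt-Dw)^2 .$$

Inserting these two identities in (13) gives (3).

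**Known scale.** Here $s=\psi z$, $H=\psi'zz^\top$, and the dimension is $d$. The same calculation gives (13) with the terms in $w$ omitted and $12d$ in place of $12D$. In this case

$$L15=(V+d^2)E\psi'^2,\qquad L13=(V+d^2)E\psi^4,$$

$$L23=Sk_0^2,\qquad L24=(M_{2b}+d^2)k_0^2 .$$

Since $E\gamma^2=E\psi'^2+(B^2+2B/3)E\psi^4$, this proves (2). *Q.E.D.*

## B. Proof of Lemma 1

We have

$$4q^2\delta=(1+r)^2-(6-4\alpha)^+-(3+6\alpha)^- .$$

For $\alpha\ge-1/2$ this exceeds $10-8$. For $\alpha<-1/2$ it equals $3\alpha^2+10\alpha+3+2r$. The Cauchy–Schwarz inequality gives $2r\ge(5-3\alpha)/\sqrt2$, so the expression is at least $3\alpha^2+7.9\alpha+6.5>0$. Thus $\delta>0$, and in particular $0\le u<9$.

The coefficient of $t^2$ in $Q$ is at least $\delta q^2>0$. The determinant of $Q$ is $\frac94\Psi$, where

$$\Psi=(1-u/9)\,Y-(1-\alpha)^2,\qquad Y=(r+4)(r+2+2\alpha).$$

Note that $Y-(1-\alpha)^2=2(\alpha+3)(\alpha+2+r)$ and $\alpha+2+r>0$. For $\alpha\ge3/2$ we have $u=0$, so $\Psi>0$. For $\alpha\le-3$ we have $Y\le(1-\alpha)^2$ and $0<u<9$, so $\Psi<0$.

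For $-3\le\alpha\le3/2$, expansion gives $\frac12(1+r)^2\Psi=\Phi_1+r\Phi_2$, where

$$\Phi_1=3\alpha^4+27\alpha^3+49\alpha^2+42\alpha+27,\qquad \Phi_2=(\alpha+3)(3\alpha^2+6\alpha+4).$$

Both polynomials are positive for $\alpha\ge-1$. For $\Phi_1$ on $[-1,0]$, use $\Phi_1\ge22\alpha^2+42\alpha+27$.

On $[-3,-1]$ put $s=-1-\alpha\in[0,2]$, and let a dot denote $d/ds$. Then

$$\dot\Phi_1=12s^3-45s^2-28s-13\le-21s^2-28s-13,$$

$$\Phi_2=(2-s)(3s^2+1),\qquad \dot\Phi_2\le3,\qquad r\le3+2s,\qquad 0<\dot r<2 .$$

The derivative of $r\Phi_2$ is thus at most $13+6s+12s^2$. Hence the derivative of $\Phi_1+r\Phi_2$ is at most $-9s^2-22s$, and the function is strictly decreasing in $s$.

Its values at $\alpha=-1.74$ and $\alpha=-1.75$ are $0.03\ldots$ and $-0.35\ldots$. So $\Psi$ has a single zero $\alpha_0$, which lies between these points. *Q.E.D.*

## References

[1] O. Barndorff-Nielsen, J. Kent and M. Sørensen. Normal variance-mean mixtures and $z$ distributions. *International Statistical Review*, 50:145–159, 1982.

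[2] J. M. Corcuera and F. Giummolè. On the relationship between $\alpha$ connections and the asymptotic properties of predictive distributions. *Bernoulli*, 5:163–176, 1999.

[3] B. Efron. Defining the curvature of a statistical problem (with applications to second order efficiency). *Annals of Statistics*, 3:1189–1242, 1975.

[4] T. S. Ferguson. Location and scale parameters in exponential families of distributions. *Annals of Mathematical Statistics*, 33:986–1001, 1962.

[5] F. Komaki. On asymptotic properties of predictive distributions. *Biometrika*, 83:299–313, 1996.

[6] K. V. Mardia. Measures of multivariate skewness and kurtosis with applications. *Biometrika*, 57:519–530, 1970.

[7] H. P. McKean. Speed of approach to equilibrium for Kac's caricature of a Maxwellian gas. *Archive for Rational Mechanics and Analysis*, 21:343–367, 1966.

[8] T. F. Móri, V. K. Rohatgi and G. J. Székely. On multivariate skewness and kurtosis. *Theory of Probability and Its Applications*, 38:547–551, 1993.

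[9] Y. Sheena. Asymptotic expansion of the risk of maximum likelihood estimator with respect to $\alpha$-divergence as a measure of the difficulty of specifying a parametric model. arXiv:1510.08226, version dated September 2017.

[10] Y. Sheena. Asymptotic expansion of risk for a regression model with respect to $\alpha$-divergence with an application to the sample size problem. arXiv:1703.10107, version dated April 2017.

[11] S. Venetiaan. When does third order efficiency imply fourth order efficiency. arXiv:1311.5774, 2013.
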